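\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\mlo}{\underline{m}}
\newcommand{\mhi}{\overline{m}}

\begin{document}
\title{A Short Proof of the Chen--Sarkar--Lotfi Theorem on Spectrum Bargaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
This paper gives a short, self-contained proof of the main theorem of Chen, Sarkar and Lotfi on bargaining between a mobile network operator (MNO) and a mobile virtual network operator (MVNO). The two service providers (SPs) bargain over costly spectrum and an unrestricted money transfer, and then compete in access fees for end users (EUs) on a Hotelling line. Every EU must join one of them, and the difference $\Delta$ in their prior popularity satisfies $|\Delta|<1$. The theorem states that a solution exists exactly when an explicit total payoff covers the disagreement payoffs, that the MNO then acquires the least spectrum allowed, and that the more popular SP (either one, in a tie) uses all of it. Our proof derives the pure equilibrium in access fees from one best-reply rule, and then obtains every assertion from one identity and the inequality of the means. It uses no calculus and no result of the earlier papers. When EUs have an outside option, the same identity gives the solutions for every $\Delta$, provided that demand is affine at all fees and nondecreasing in an SP's own spectrum. An example shows that the first proviso cannot be dropped.
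\end{abstract}}
\maketitle

\section{Introduction}

\subsection{Motivation and Overview}
An MNO buys spectrum from a regulator and can pass part of it to an MVNO, which then competes with it for subscribers. If the two SPs negotiate over the spectrum but set their access fees separately, how much do they buy, and who uses it? Chen, Sarkar and Lotfi \cite{Part2} answered this for a Hotelling market in which every EU subscribes and the popularity gap satisfies $|\Delta|<1$. Whenever they can agree, the SPs buy the mandated minimum and give all of it to the more popular SP.

We show that this has a brief explanation. In equilibrium, each SP earns the square of its market share from subscriptions. The two shares add up to one, and neither can fall below $(1-|\Delta|)/3$. The sum of their squares is therefore largest exactly when one share equals this floor.

\subsection{Relation with the Original Proof}
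By the main theorem of \cite{Part2} we mean the characterization of its base case, stated there as Theorems 5, 6 and 7. The proof in \cite{Part2} starts from the equilibrium fees of the companion paper \cite{Part1}, where corner equilibria are excluded in a separate theorem. It quotes a rule for dividing the surplus and uses it to pass to an auxiliary optimization. It finds the acquisition by a rescaling argument, and the lease by a second derivative test and a comparison of endpoints. A final argument settles existence.

Our proof differs in two places. First, we let each SP choose its market share instead of its fee. One best-reply rule then gives the existence, uniqueness and interiority of the equilibrium fees (Lemma~\ref{lem:fees}). Second, we write the shortfall of the total payoff from its claimed maximum as a sum of two nonnegative terms (identity~\eqref{eq:loss}). This gives a sharp bound on the bargaining objective. Its equality cases determine the acquisition, the lease and the transfer, and its sign decides existence.

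\subsection{Positioning vis-a-vis the State-of-the-Art}
The non-cooperative model was introduced in \cite{LS17}. Bargaining was added in \cite{LCS17}, which found the minimal acquisition and the all-or-nothing lease for equally popular SPs. There the fees are derived by excluding corners, solving first order conditions, and checking deviations. The papers \cite{Part1,Part2} allow unequal popularity. We know of no other proofs of the theorem. Price competition with unequal transport rates is much older; see \cite{DT96} on Launhardt's model.

Our tools are classical. Passing from prices to quantities is standard in monopoly theory \cite{T88}. Salant and Shaffer \cite{SS99} showed that Cournot firms can gain jointly by spreading their marginal costs while keeping the sum fixed, and the same mechanism operates here. The factorization in \eqref{eq:loss} is the two-point case of the one behind the Bhatia--Davis bound on the variance \cite{BD00}. Lemma~\ref{lem:means} is the familiar division of a transferable surplus in Nash bargaining \cite{N50,M99}. What we add is the way these tools are combined for this game.

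\subsection{Contribution}
First, we prove the base-case theorem in full, for $|\Delta|<1$ (Section~\ref{sec:base}). The proof consists of Lemmas~\ref{lem:fees} and~\ref{lem:means} and Appendix~\ref{app:base}. Its only outside input is the weighted arithmetic--geometric mean inequality. The disagreement payoffs may be arbitrary, and the extreme bargaining powers $0$ and $1$ are included. We do not treat the supplementary result of \cite{Part2} on the base case with $|\Delta|\ge1$.

Next, we apply the same identity to EUs with an outside option (Section~\ref{sec:out}). Here we assume that demand is affine at all fees, as in the computations of \cite{Part2}, and nondecreasing in an SP's own spectrum. Under these assumptions we recover Theorems 10 and 11 of \cite{Part2} and extend them to $\Delta\ne0$. We also show that the resulting fees need not be an equilibrium if the common-pool shares are truncated to $[0,1]$. Section~\ref{sec:cap} adds an upper limit on the spectrum.

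\section{Base Case}\label{sec:base}
We state the model in Section~\ref{sec:model}, prove two lemmas in Section~\ref{sec:prop}, and give the theorem in Section~\ref{sec:char}. Section~\ref{sec:num} contains an example.

\subsection{Model}\label{sec:model}
The model is that of \cite{Part2}. The MNO, SP$_L$, acquires $I_L\ge L_0$ units of spectrum at cost $\gamma I_L^2$, where $L_0>0$ and $\gamma>0$. The MVNO, SP$_F$, leases $I_F\in[0,I_L]$ of them. It pays $\tilde sI_F^2$ and receives a remuneration $\theta$, with $\tilde s,\theta\in\mathbb R$. Only the net transfer $\tau=\theta-\tilde sI_F^2$ affects the payoffs, so we call $(I_L,I_F,\tau)$ an \emph{agreement}. The normalization of \cite{Part2} recovers the two payments:
\begin{equation}\label{eq:norm}
\begin{aligned}
&\theta=0,\quad \tilde s=-\tau/I_F^2 &&\text{if } I_F>0,\\
&\theta=\tau,\quad \tilde s\text{ immaterial} &&\text{if } I_F=0.
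\end{aligned}
\end{equation}

Throughout, $i\in\{L,F\}$ denotes one SP and $j$ the other. SP$_i$ charges an access fee $p_i\in\mathbb R$, bears a cost $c$ per subscriber, and attracts a share $n_i$ of the EUs. Its \emph{margin} is $m_i=p_i-c$. The payoffs are
\begin{equation}\label{eq:pay}
\pi_F=n_Fm_F+\tau,\qquad \pi_L=n_Lm_L-\gamma I_L^2-\tau .
\end{equation}

The EUs are uniform on $[0,1]$. Put $t_L=I_F/I_L$ and $t_F=1-t_L$. The EU at $x$ joins SP$_L$ or SP$_F$ according to which of
\[
v^L-p_L-t_Lx,\qquad v^F-p_F-t_F(1-x)
\]
is larger. The constants $v^L,v^F$ measure prior popularity. Let
\[
\Delta=v^L-v^F,\qquad a_L=t_F+\Delta,\qquad a_F=t_L-\Delta .
\]
The first utility minus the second equals $a_L+m_F-m_L-x$, and $a_L+a_F=1$. Writing $[z]=\min\{1,\max\{0,z\}\}$, we get
\begin{equation}\label{eq:share}
n_i=[a_i+m_j-m_i],\qquad n_L+n_F=1 .
\end{equation}

Let $d_L,d_F$ be the disagreement payoffs and $d=d_L+d_F$. In \cite{Part2} they come from the game of \cite{Part1}; here they may be any real numbers. Let $w\in[0,1]$ be the bargaining power of SP$_F$. The game has three stages:
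\begin{itemize}
\item {\bf Stage 1:} the SPs bargain over $(I_L,I_F,\tau)$.
\item {\bf Stage 2:} they set their fees simultaneously, in a pure Nash equilibrium.
\item {\bf Stage 3:} the EUs divide as in \eqref{eq:share}.
\end{itemize}

\begin{definition}
An agreement is \emph{feasible} if the payoffs it leads to satisfy $\pi_L\ge d_L$ and $\pi_F\ge d_F$. An \emph{equilibrium-type solution} is a feasible agreement that maximizes
\[
N=(\pi_F-d_F)^w(\pi_L-d_L)^{1-w}
\]
among feasible agreements, together with its fees and shares. We use the convention $0^0=1$.
\end{definition}

\subsection{Properties of the equilibrium-type solutions}\label{sec:prop}
We first solve Stage 2, which also shows that $N$ is well defined.

\begin{lemma}\label{lem:fees}
Let $|\Delta|<1$. After any agreement, Stage 2 has exactly one pure Nash equilibrium. In it,
\[
m_i=n_i=(1+a_i)/3,\qquad i\in\{L,F\}.
\]
\end{lemma}

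\begin{proof}
SP$_i$ maximizes $n_im_i$. Fix $m_j$ and put $y_i=a_i+m_j$, so that $n_i=[y_i-m_i]$. The share $0$ earns nothing, and the largest margin that yields a share $q\in(0,1]$ is $y_i-q$. So the most SP$_i$ can earn with share $q\in[0,1]$ is $q(y_i-q)$, which is largest exactly at $q=[y_i/2]$. Hence $m_i$ is a best reply if and only if
\begin{equation}\label{eq:br}
n_i=[y_i/2],\quad\text{and}\quad m_i=y_i-n_i\ \text{ if } n_i>0 .
\end{equation}

Suppose both SPs satisfy \eqref{eq:br}. If $n_j=1$, then $y_j\ge2$ and $m_j\ge1$. Since $a_i>-1$, this gives $y_i>0$ and so $n_i>0$, which is impossible. Thus both shares lie in $(0,1)$, and \eqref{eq:br} reads $m_i=n_i=y_i/2$. Then $2n_i=a_i+n_j=a_i+1-n_i$, which is the stated formula.

Conversely, the margins $m_i=(1+a_i)/3$ are positive and add up to $1$. They give $y_i=2m_i$ and $n_i=m_i$, so they satisfy \eqref{eq:br}.
\end{proof}

For Stage 1, put $\kappa=w^w(1-w)^{1-w}>0$.

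\begin{lemma}\label{lem:means}
If $x,y\ge0$, then $x^wy^{1-w}\le\kappa(x+y)$, with equality if and only if $x=w(x+y)$.
\end{lemma}

\begin{proof}
This is immediate for $w\in\{0,1\}$. For $0<w<1$ and $X,Y\ge0$, the inequality of the means \cite[Theorem 9]{HLP} states that $X^wY^{1-w}\le wX+(1-w)Y$, with equality only for $X=Y$. Take $X=x/w$ and $Y=y/(1-w)$.
\end{proof}

\subsection{Characterizing the equilibrium-type solutions}\label{sec:char}
Define
\[
\mu=\frac{1-|\Delta|}{3},\qquad \pi^*=\mu^2+(1-\mu)^2-\gamma L_0^2 .
\]
The following statement combines Theorems 5, 6 and 7 of \cite{Part2}. We prove it in Appendix~\ref{app:base}.

\begin{theorem}\label{thm:base}
Let $|\Delta|<1$. An equilibrium-type solution exists if and only if $\pi^*\ge d$. In that case the solutions are exactly the following.
\begin{itemize}
\item[(1)] If $\Delta\le0$: $I_L^*=I_F^*=L_0$, $n_L^*=\mu$, $n_F^*=1-\mu$.
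\item[(2)] If $\Delta\ge0$: $I_L^*=L_0$, $I_F^*=0$, $n_L^*=1-\mu$, $n_F^*=\mu$.
\end{itemize}
In each of them $p_i^*=c+n_i^*$, and the transfer is
\begin{equation}\label{eq:tau}
\tau^*=d_F+w(\pi^*-d)-(n_F^*)^2 .
\end{equation}
Thus there is one solution if $\Delta\ne0$, and there are two if $\Delta=0$.
\end{theorem}

\begin{remark}
Substituting \eqref{eq:tau} in \eqref{eq:norm} gives the values of $\tilde s^*$ and $\theta^*$ in \cite{Part2}. Substituting it in \eqref{eq:pay} gives
\[
\pi_F^*=d_F+w(\pi^*-d),\qquad \pi_L^*=d_L+(1-w)(\pi^*-d).
\]
So, for $|\Delta|<1$, the division rule and the total payoff (Theorem 3 and Corollary 1 of \cite{Part2}) follow from the theorem and are not needed to prove it.
\end{remark}

\subsection{Numerical example}\label{sec:num}
The proof also measures what the SPs lose under any other agreement. Take $\Delta=\gamma=1/2$, so that $\mu=1/6$ and $\pi^*=13/18-L_0^2/2$. By \eqref{eq:loss}, acquiring $L_0$ and dividing it equally lowers the total payoff by $1/6$. Leasing all of it to the less popular SP$_F$ lowers the total by $2/9$.

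\section{EUs with Outside Option}\label{sec:out}
In the second model of \cite{Part2}, EUs may leave the market, and each SP has customers of its own. The shares in \eqref{eq:pay} are replaced by
\begin{align*}
\tilde n_L&=\alpha\big(n_L+k-p_L+b(I_L-I_F)\big),\\
\tilde n_F&=\alpha\big(n_F+k-p_F+bI_F\big),
\end{align*}
where $\alpha>0$ and $k,b$ are constants. The computations in \cite[Appendix B]{Part2} use the interior expression for $n_i$ throughout, and test $0<n_i<1$ at the end. We state this convention as an assumption, along with the sign of $b$.

\begin{assumption}\label{as:affine}
We have $b\ge0$, and demand is not truncated: $n_i=a_i+m_j-m_i$ at all fees. A solution is called \emph{interior} if $0<n_L^*<1$.
\end{assumption}

\subsection{The equilibrium-type solution}
Put $h=1+bI_L$ and $g=h/15+(k-c)/3$. Define the following functions of $I_L$:
\begin{gather*}
\mlo=g-\frac{|\Delta|}{5},\qquad \mhi=g+\frac{h+|\Delta|}{5},\\
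\Pi(I_L)=2\alpha(\mlo^2+\mhi^2)-\gamma I_L^2 .
\end{gather*}
The next theorem is proved in Appendix~\ref{app:out}.

\begin{theorem}\label{thm:out}
Let Assumption~\ref{as:affine} hold and let $\Delta\in\mathbb R$. The equilibrium-type solutions are exactly those with the following properties.
\begin{itemize}
\item[(1)] $I_L^*$ maximizes $\Pi$ on $[L_0,\infty)$, and $\Pi(I_L^*)\ge d$.
\item[(2)] Either $\Delta\le0$ and $I_F^*=I_L^*$, or $\Delta\ge0$ and $I_F^*=0$.
\item[(3)] The SP that uses the spectrum has margin $\mhi$, the other has margin $\mlo$, and $\tilde n_i^*=2\alpha m_i^*$.
\item[(4)] $\tau^*=d_F+w(\Pi(I_L^*)-d)-\tilde n_F^*m_F^*$.
\end{itemize}
Such a solution is interior if and only if
\[
3|\Delta|-1<bI_L^*<3|\Delta|+4 .
\]
\end{theorem}

For $\Delta=0$, each $I_L^*$ as in (1) gives two solutions, and they are interior exactly when $bI_L^*<4$. This is Theorems 10 and 11 of \cite{Part2}, read under Assumption~\ref{as:affine}. The subscriptions printed there correspond to $\alpha=1$.

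\subsection{Numerical example}\label{sec:trunc}
Take $\Delta=0$, $b=2$, $k=c=1$, $\gamma=0.8$ and $L_0=0.3$, as in \cite[Section 3.2]{Part2}, and let $\alpha=1$. Then
\[
\Pi(I_L)=(34+136I_L-44I_L^2)/225 .
\]
Its maximizer is $17/11$, in line with the value $1.54$ reported there. With $I_F=I_L=17/11$ we have $m_L=3/11$, $m_F=12/11$ and $n_F=2/11$. This outcome is interior, and SP$_F$ earns $288/121$ from subscriptions.

Now truncate the shares as in \eqref{eq:share}, and let SP$_F$ raise its margin to $17/11$. It loses the common pool, keeps $\tilde n_F=17/11$, and earns $289/121$. The fees are thus no longer an equilibrium, so the absence of truncation in Assumption~\ref{as:affine} is essential. A large deviation likewise defeats the first order conditions in Hotelling's original model \cite{AGT79}. Theorem~\ref{thm:base} is unaffected, since Lemma~\ref{lem:fees} uses the truncated shares and allows all deviations.

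\section{Generalization: Limited Spectrum}\label{sec:cap}
Suppose that $I_L\le M$ is also required, where $M\ge L_0$. Theorem~\ref{thm:base} is unchanged, because its solutions remain available. Under Assumption~\ref{as:affine}, Theorem~\ref{thm:out} holds with $[L_0,M]$ in place of $[L_0,\infty)$, because its proof treats each $I_L$ separately.

\section{Conclusions and Future Research}
In the base case with $|\Delta|<1$, the collusive outcome comes from two facts about the equilibrium margins: their sum does not depend on the lease, and they have a common floor. The same two facts hold with an outside option under Assumption~\ref{as:affine}. It remains to solve the outside-option game with truncated demand. Section~\ref{sec:trunc} shows that this requires a new analysis of Stage 2.

\appendices

\section{Proof of Theorem~\ref{thm:base}}\label{app:base}
Consider any agreement. By Lemma~\ref{lem:fees}, $\pi_L+\pi_F=n_L^2+n_F^2-\gamma I_L^2$. Since $n_L+n_F=1$,
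\begin{equation}\label{eq:loss}
\pi^*-(\pi_L+\pi_F)=\gamma(I_L^2-L_0^2)+2(n_L-\mu)(n_F-\mu).
\end{equation}
The same lemma gives
\begin{align*}
3(n_L-\mu)&=t_F+(|\Delta|+\Delta)\ge0,\\
3(n_F-\mu)&=t_L+(|\Delta|-\Delta)\ge0 .
\end{align*}
The first line vanishes exactly when $I_F=I_L$ and $\Delta\le0$, and the second exactly when $I_F=0$ and $\Delta\ge0$. So $\pi_L+\pi_F\le\pi^*$, with equality exactly for the spectrum choices in (1) and (2), which have the shares listed there.

By Lemma~\ref{lem:means}, every feasible agreement therefore satisfies
\[
0\le N\le\kappa(\pi_L+\pi_F-d)\le\kappa(\pi^*-d).
\]
If $\pi^*<d$, no agreement is feasible. Let $\pi^*\ge d$. The last two inequalities are both equalities exactly when (1) or (2) holds and $\pi_F-d_F=w(\pi^*-d)$, which is \eqref{eq:tau}. These agreements are feasible, since they give the SPs $w(\pi^*-d)$ and $(1-w)(\pi^*-d)$ above their disagreement payoffs. Hence they are precisely the maximizers of $N$. \qed

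\section{Proof of Theorem~\ref{thm:out}}\label{app:out}
Under Assumption~\ref{as:affine}, $\tilde n_i=\alpha(z_i-2m_i)$, where
\[
z_L=k-c+\Delta+ht_F+m_F,\quad z_F=k-c-\Delta+ht_L+m_L .
\]
The unique best reply is $m_i=z_i/4$, and it gives $\tilde n_i=2\alpha m_i$. These two linear equations have the unique solution
\begin{align*}
5(m_L-\mlo)&=ht_F+(|\Delta|+\Delta)\ge0,\\
5(m_F-\mlo)&=ht_L+(|\Delta|-\Delta)\ge0 .
\end{align*}
Adding them gives $m_L+m_F=\mlo+\mhi$. As in \eqref{eq:loss},
\[
\Pi(I_L)-(\pi_L+\pi_F)=4\alpha(m_L-\mlo)(m_F-\mlo).
\]
Since $h>0$, the right side vanishes exactly for the leases in (2), and the margins are then those in (3).

Fix $I_L$ and repeat the last paragraph of Appendix~\ref{app:base} with $\Pi(I_L)$ in place of $\pi^*$. A feasible agreement with this $I_L$ exists if and only if $\Pi(I_L)\ge d$. The largest value of $N$ is then $\kappa(\Pi(I_L)-d)$, and it is attained exactly under (2)--(4). Maximizing over $I_L$ gives (1).

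Finally, the SP that uses the spectrum has $a_i=1+|\Delta|$. Its share of the common pool is
\[
1+|\Delta|-(\mhi-\mlo)=(4+3|\Delta|-bI_L^*)/5 ,
\]
which lies in $(0,1)$ exactly under the stated condition. \qed

\begin{thebibliography}{99}
\bibitem{Part2} X. Chen, S. Sarkar, and M. H. Lotfi, ``The interplay of competition and cooperation among service providers (Part II),'' arXiv:1906.01187, 2019.
\bibitem{Part1} X. Chen, M. H. Lotfi, and S. Sarkar, ``The interplay of competition and cooperation among service providers (Part I),'' arXiv:1905.13423, 2019.
\bibitem{LS17} M. H. Lotfi and S. Sarkar, ``The economics of competition and cooperation between MNOs and MVNOs,'' arXiv:1701.06051, 2017.
\bibitem{LCS17} M. H. Lotfi, X. Chen, and S. Sarkar, ``The interplay of competition and cooperation among service providers,'' arXiv:1707.07080, 2017.
\bibitem{DT96} R. Dos Santos Ferreira and J.-F. Thisse, ``Horizontal and vertical differentiation: The Launhardt model,'' \emph{Int. J. Industrial Organization}, vol. 14, pp. 485--506, 1996.
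\bibitem{T88} J. Tirole, \emph{The Theory of Industrial Organization}. MIT Press, 1988.
\bibitem{SS99} S. W. Salant and G. Shaffer, ``Unequal treatment of identical agents in Cournot equilibrium,'' \emph{American Economic Review}, vol. 89, no. 3, pp. 585--604, 1999.
\bibitem{BD00} R. Bhatia and C. Davis, ``A better bound on the variance,'' \emph{American Mathematical Monthly}, vol. 107, no. 4, pp. 353--357, 2000.
\bibitem{N50} J. F. Nash, ``The bargaining problem,'' \emph{Econometrica}, vol. 18, no. 2, pp. 155--162, 1950.
\bibitem{M99} A. Muthoo, \emph{Bargaining Theory with Applications}. Cambridge University Press, 1999.
\bibitem{HLP} G. H. Hardy, J. E. Littlewood, and G. P\'olya, \emph{Inequalities}, 2nd ed. Cambridge University Press, 1952.
\bibitem{AGT79} C. d'Aspremont, J. J. Gabszewicz, and J.-F. Thisse, ``On Hotelling's `Stability in competition',\,'' \emph{Econometrica}, vol. 47, no. 5, pp. 1145--1150, 1979.
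\end{thebibliography}

\end{document}
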